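\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}

\title{Optimal Sample Complexity of Exploration with\\ Gaussian Process Models of Deterministic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every trial is costly, a learner should act badly on as few steps as possible. For deterministic systems with $m$ features and a Gaussian Process (GP) world model, Zou et al.\ bound the number of $\epsilon$-suboptimal steps by a quantity that grows at least like $\epsilon^{-m-3}$. This work determines the optimal bound. We give a planner that adds an uncertainty bonus to the mean model and is selective about the transitions it learns from. For any bounded convex symmetric class of dynamics, it satisfies one mistake bound surely and at all accuracies at once. Lower bounds show that the complexity measure in this bound is necessary for every such class. For the squared exponential kernel we obtain the minimax sample complexity with its leading constant,
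\[
\frac{2^m+o(1)}{(m+1)!\,\log(1/\gamma)}\cdot\frac{\log^{m+1}(1/\epsilon)}{(\log\log(1/\epsilon))^m}.
\]
For Mat\'ern and Lipschitz dynamics we obtain it up to constants, jointly in $\epsilon$ and the discount factor $\gamma$. Finally, if only the optimal action value is Lipschitz, we replace the factor $\epsilon^{-3}(1-\gamma)^{-3}$ in front of the covering number by the optimal factor $(1-\gamma)^{-1}\log(1/\epsilon)$.
\end{abstract}

\section{Introduction}

A disease control programme cannot be rehearsed thousands of times, and the population bears the cost of each poor decision. The relevant measure of data efficiency is therefore the number of steps at which the learner's policy is more than $\epsilon$ from optimal. This number is called the sample complexity of exploration, or the PAC-MDP mistake bound~\cite{kakade03,strehl09}.

With malaria control in mind, Zou et al.~\cite{zou21} model the task as a Markov Decision Process (MDP) with deterministic transitions. Their method, VB-MCTS, fits a GP with a squared exponential (SE) kernel and plans with a variance bonus. For Lipschitz rewards and action values, and with exact planning, their Theorem~1 bounds the number of $4\epsilon$-suboptimal steps by
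\begin{equation}\label{eq:old}
O\left(\frac{V_m^3\,\cN}{\epsilon^3(1-\gamma)^3}\,\log\frac{\cN}{\delta}\,\log\frac1\delta\,\log\frac{1}{\epsilon(1-\gamma)}\right)
\end{equation}
with probability $1-2\delta$. Here $V_m$ bounds the values, and $\cN$ is a covering number of the feature space at a radius that shrinks with the required regression accuracy. On an $m$-dimensional cube, \eqref{eq:old} grows at least like $\epsilon^{-m-3}$. This analysis gains nothing from determinism or from the smoothness of the kernel. It also charges a full planning horizon to every uncertain transition, however slight the uncertainty.

We propose Selective-Update Bonus Planning (SUBP). It charges a transition of uncertainty $w$ for only about $\log(w/\eta)/\log(1/\gamma)$ steps, where $\eta$ is the model accuracy that the task requires. For a GP, these charges add up to a log-determinant. The obstacle to this accounting is that a nearly predictable observation can change the model greatly elsewhere; for instance, two close points reveal a derivative. The learner may then abandon a plan for which it has already paid, leaving no large uncertainty to charge. SUBP avoids this by accepting an observation only when its uncertainty is large enough to pay for abandoning the current plan.

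This paper makes four contributions. \textbf{(1)} We prove a mistake bound for SUBP that covers every bounded convex symmetric model class, has no failure probability, and holds for all $\epsilon$ simultaneously (Theorem~\ref{th:upper}). \textbf{(2)} With no assumption on the deterministic transition, a second, simpler algorithm improves \eqref{eq:old} to $O(\cN(1-\gamma)^{-1}\log(1+V_m/\epsilon))$, which is optimal in these parameters (Theorem~\ref{th:cover} and Proposition~\ref{pr:cover}). \textbf{(3)} We prove lower bounds in terms of the same complexity measure as in (1), for every model class (Theorem~\ref{th:lower}). \textbf{(4)} We deduce the minimax rates for SE, Mat\'ern and Lipschitz dynamics, with the exact leading constant in the SE case (Theorem~\ref{th:rates}).

\section{Related Work}

Mistake bounds in continuous spaces have mostly been stated through covering numbers~\cite{pazis13,grande14,zou21}. The closest work on deterministic discounted systems is by Bernstein and Shimkin~\cite{bernstein10}, who assume continuity of the transitions. They use the gap between upper and lower values to decide where to refine a model, and our update test builds on that idea. The usual analysis divides transitions into known and unknown ones~\cite{kakade03,li11}. In a deterministic system it gives $n(\eta)\log(V_m/\epsilon)/\log(1/\gamma)$ mistakes to leading order, where $n(\eta)$ is the largest possible number of observations with uncertainty above $\eta$. Combined with recent noise-free GP estimates~\cite{iwazaki25}, this is the strongest earlier guarantee that we know how to assemble. It needs $\epsilon$ in advance. Even with the exact value of $n(\eta)$, it exceeds our rates by a factor of order $\log(1/\epsilon)$ for Mat\'ern and Lipschitz dynamics, and by a factor $m+1$ for the SE kernel. For episodic deterministic systems, Wen and Van Roy~\cite{wen17} and Du et al.~\cite{du20} give bounds through the eluder dimension~\cite{russo13}, and Yang et al.~\cite{yang19} give regret bounds when both the action value and the transition are Lipschitz. Our complexity measure is a weighted, noise-free relative of the eluder dimension. Our second algorithm is a form of the constraint propagation in~\cite{wen17}.

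A second line of work studies regret with kernel models of stochastic systems~\cite{chowdhury19,curi20,kakade20,hu26}. In particular, Sukhija et al.~\cite{sukhija25} plan in the mean model with a standard deviation bonus, as we do. These bounds grow with time, so they do not limit the total number of mistakes. Guarantees for all $\epsilon$ at once were introduced in~\cite{dann17} and extended to general episodic model classes in~\cite{wu23}, with polynomial dependence on $1/\epsilon$. We also borrow rare model updates from~\cite{abbasi11}, Lipschitz envelopes of value functions from~\cite{pazis13,yang19}, and hidden bumps from the lower bound of~\cite{bull11}. The orders of growth in our determinant calculations are familiar from work on information gain~\cite{iwazaki26,janz26} and greedy interpolation~\cite{wenzel23}. What is new here is that these determinants give the sample complexity of exploration, from both sides.

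\section{Proposed Method: SUBP}

\subsection{Deterministic Control as MDP}

Consider an MDP $\langle\cS,\cA,P,R,\gamma\rangle$ with finite $\cA$, deterministic $P:\cS\times\cA\to\cS$, bounded $R:\cS\to\mathbb{R}$ and $\gamma\in(0,1)$. A known map $\phi:\cS\times\cA\to\cX$ supplies features. The learner follows one trajectory $s_{t+1}=P(s_t,a_t)$, $t\ge0$, and receives $r_t=R(s_{t+1})$. The optimal values satisfy $Q^*(s,a)=(R+\gamma V^*)(P(s,a))$ and $V^*(s)=\max_aQ^*(s,a)$.

\paragraph{Mistakes} Let $J_t=\sum_{i\ge0}\gamma^ir_{t+i}$ and $\Delta_t=V^*(s_t)-J_t\ge0$. Then
\begin{equation}\label{eq:gap}
\Delta_t=\big(V^*(s_t)-Q^*(s_t,a_t)\big)+\gamma\Delta_{t+1}.
\end{equation}
Write $\cH_t=(s_0,a_0,\dots,s_t)$. As in~\cite{strehl09}, step $t$ is a \emph{mistake} if $\mathbb{E}[\Delta_t\mid\cH_t]>\epsilon$, where the expectation is over the learner's randomness, if any. Let $N(\epsilon)$ be the total number of mistakes.

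\paragraph{Transition} Let $\cF$ be a nonempty class of functions $\cX\to[-B,B]$ that is convex and symmetric ($\cF=-\cF$). The main example is the ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k$ with $k(x,x)\le1$. Lipschitz balls also qualify. The next assumption is used everywhere except in Theorem~\ref{th:cover} and Proposition~\ref{pr:cover}.

\begin{assumption}\label{as:main}
States are pairs $s=(y,z)\in\cY\times\mathcal{Z}$ with $\cY\subseteq\mathbb{R}^d$, and
\[
P(s,a)=\big(f(\phi(s,a)),\,g(s,a)\big),\qquad f\in\cF^d .
\]
For each $z$, the map $y\mapsto(R+\gamma V^*)(y,z)$ is $L$-Lipschitz in the maximum norm. Only $f$ is unknown.
\end{assumption}

The component $z$ holds bookkeeping and may be absent. In~\cite{zou21}, $y$ is the last reward, while $z$ is the last action and the clock. If the reward and action value have Lipschitz constants $L_r$ and $L_q$ in $y$, one can take $L=L_r+\gamma L_q$. We write $\log_+=\max\{\log,0\}$ and
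\[
\ell=\log\frac1\gamma,\qquad H=\Big\lceil\frac1\ell\Big\rceil,\qquad \rho=\gamma^H\in\Big[\frac\gamma e,\frac1e\Big],\qquad \eta=\frac{\epsilon(1-\gamma)}{L}.
\]
Note that $\gamma/(1-\gamma)\le1/\ell\le1/(1-\gamma)$.

\subsection{Model-based Policy Search}

\paragraph{World Model Learning}
For a finite set $X\subseteq\cX$ on which $f$ has been recorded, define the \emph{width}
\[
w_X(x)=\sup\{h(x):h\in\cF,\ h=0\text{ on }X\}\in[0,B].
\]
If two members of $\cF$ agree on $X$, half their difference lies in $\cF$ and vanishes on $X$. So for each coordinate of $f(x)$, the values consistent with the data form an interval of length at most $2w_X(x)$. The vector $\mu_X(x)$ of midpoints satisfies
\begin{equation}\label{eq:model}
\|f(x)-\mu_X(x)\|_\infty\le w_X(x).
\end{equation}
For an RKHS ball, $\mu_X$ is the noise-free GP mean and $w_X=B\sigma_X$. Here $\sigma_X^2(x)=k(x,x)-k(X,x)^\top K_X^{-1}k(X,x)$ and $K_X$ is the Gram matrix.

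The \emph{successive widths} of a sequence $x_0,\dots,x_n$ are $w_i=w_{\{x_0,\dots,x_{i-1}\}}(x_i)$. Our complexity measure is
\[
G(\eta)=\sup_{n,\,x_0,\dots,x_n}\ \sum_{i=0}^n\log_+\frac{w_i}{\eta}.
\]
Deleting the points with $w_i\le\eta$ can only raise the other widths, so the supremum may be restricted to sequences with all $w_i>\eta$. A Gram determinant is the product of the successive variances. For an RKHS ball we therefore have
\begin{equation}\label{eq:logdet}
G(\eta)=\sup_{X}\ \tfrac12\log\det\big(B^2K_X/\eta^2\big),
\end{equation}
where the empty set contributes $0$.

\paragraph{Planning with Mean Model and Bonus}
Given $X$, put $x=\phi(s,a)$ and $z=g(s,a)$. Define $V^\pm(s)=\max_aQ^\pm(s,a)$ by
\begin{align*}
Q^+(s,a)&=\inf_{y\in\cY}\big\{(R+\gamma V^+)(y,z)+L\|y-\mu_X(x)\|_\infty\big\}+Lw_X(x),\\
Q^-(s,a)&=\sup_{y\in\cY}\big\{(R+\gamma V^-)(y,z)-L\|y-\mu_X(x)\|_\infty\big\}-Lw_X(x).
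\end{align*}
The first line evaluates a Lipschitz envelope of the value at the mean prediction and adds a bonus. The choice $y=f(x)$ and \eqref{eq:model} show that each right-hand side is at most $\|R\|_\infty+\gamma\|V^\pm\|_\infty+2LB$ in absolute value. Both backups are monotone $\gamma$-contractions on bounded functions. Hence $V^\pm$ exist, are unique, and are bounded uniformly in $X$. As in~\cite{zou21}, we assume that planning is exact.

\paragraph{Selective Updates}
Algorithm~\ref{alg:subp} keeps its model fixed for a block of $H$ steps. It then compares the largest width it met with the remaining uncertainty about the current state's value, and records at most one transition. It does not take $\epsilon$ as input.

\begin{algorithm}[ht]
\KwIn{A slack parameter $\kappa\in(0,1]$.}
Set $\theta=\kappa\rho/8$ and $X_0=\emptyset$.\\
\For{$j=0,1,2,\dots$}{
Compute $Q_j^\pm$ and $V_j^\pm$ from $X_j$.\\
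\For{$t=jH,\dots,(j+1)H-1$}{
Play $a_t\in\arg\max_aQ_j^+(s_t,a)$, breaking ties in a fixed order.
}
Let $\bar x_j$ maximize $w_{X_j}$ among the features visited in this block.\\
Set $\bar w_j=w_{X_j}(\bar x_j)$, $\ b_j=2L\bar w_j/(1-\gamma)$ and $U_j=(V_j^+-V_j^-)(s_{(j+1)H})$.\\
If $b_j>\theta U_j$, \emph{update}: $X_{j+1}=X_j\cup\{\bar x_j\}$. Otherwise $X_{j+1}=X_j$.
}
\caption{Selective-Update Bonus Planning}
\label{alg:subp}
\end{algorithm}

\subsection{Sample Complexity}

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as:main}, SUBP with parameter $\kappa\in(0,1]$ satisfies, for all $\epsilon>0$ simultaneously,
\[
N(\epsilon)\le\frac{1+\kappa}{\log(1/\gamma)}\;G\left(\frac{\kappa^2\gamma^2}{1000}\cdot\frac{\epsilon(1-\gamma)}{L}\right).
\]
\end{theorem}

\begin{proof}
We establish optimism, accuracy and learning complexity in turn.

\paragraph{Optimism} By Assumption~\ref{as:main} and \eqref{eq:model}, every $y\in\cY$ satisfies
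\[
|Q^*(s,a)-(R+\gamma V^*)(y,z)|\le L\|y-\mu_X(x)\|_\infty+Lw_X(x).
\]
So the upper backup of $V^*$ is at least $V^*$, and its lower backup is at most $V^*$. Monotonicity and contraction give $V_j^-\le V^*\le V_j^+$ for every $j$.

\paragraph{Accuracy} Let $t$ lie in block $j$. Taking $y=f(\phi(s_t,a_t))$ in both backups, and recalling that $a_t$ maximizes $Q_j^+$, gives
\[
V_j^+(s_t)\le r_t+\gamma V_j^+(s_{t+1})+2L\bar w_j,\qquad
V_j^-(s_t)\ge r_t+\gamma V_j^-(s_{t+1})-2L\bar w_j .
\]
Put $T=(j+1)H$ and $E_j=V_j^+(s_T)-J_T\ge0$. Iterating to the end of the block yields
\begin{equation}\label{eq:block}
V_j^+(s_t)-J_t\le b_j+\gamma^{T-t}E_j,\qquad (V_j^+-V_j^-)(s_{jH})\le2b_j+\rho U_j .
\end{equation}
Let $c_j=b_j/\theta$ if block $j$ ends with an update, and $c_j=0$ otherwise. Define
\[
Z_j=\max\big\{V_j^+(s_{jH})-J_{jH},\ (V_j^+-V_j^-)(s_{jH})\big\}\ge0,\qquad M_j=c_j+Z_{j+1}.
\]
We claim that
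\begin{equation}\label{eq:three}
E_j\le M_j,\qquad U_j\le M_j,\qquad b_j\le\theta M_j .
\end{equation}
Without an update, $V_{j+1}^\pm=V_j^\pm$, so $\max\{E_j,U_j\}=Z_{j+1}$, and the test gives $b_j\le\theta U_j$. With an update, $U_j\le c_j$ and $b_j=\theta c_j$. In that case optimism also gives
\[
V_j^+(s_T)=V_j^-(s_T)+U_j\le V_{j+1}^+(s_T)+c_j,
\]
so $E_j\le Z_{j+1}+c_j$. This proves \eqref{eq:three}.

Let $q=\rho+2\theta=\rho(1+\kappa/4)<1$. By \eqref{eq:block} and \eqref{eq:three}, $Z_j\le qM_j$ for all $j$, and hence $M_j\le c_j+qM_{j+1}$. The same inequalities give $\Delta_t\le V_j^+(s_t)-J_t\le2M_j$. Since the $M_j$ are bounded,
\begin{equation}\label{eq:charge}
\Delta_t\le2\sum_{i\ge j}q^{i-j}c_i\qquad\text{for every $t$ in block $j$.}
\end{equation}

\paragraph{Learning complexity} Let $p=\rho^{1/(1+\kappa)}$. As $\rho\le1/e$, we have $p/\rho\ge e^{\kappa/2}\ge1+\kappa/2$, so $p-q\ge2\theta$. Summing a geometric series of ratio $q/p$ in \eqref{eq:charge} gives
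\[
\Delta_t\le\frac{2p}{p-q}\sup_{i\ge j}p^{i-j}c_i\le\frac1\theta\sup_{i\ge j}p^{i-j+1}c_i .
\]
If block $j$ contains a mistake, then $p^{i-j+1}c_i>\theta\epsilon$ for some $i\ge j$. For a given $i$, at most $\log_+(c_i/(\theta\epsilon))/\log(1/p)$ indices $j\le i$ satisfy this inequality. Each block has $H$ steps, and $H/\log(1/p)=(1+\kappa)/\ell$. Therefore
\[
N(\epsilon)\le\frac{1+\kappa}{\ell}\sum_{i:\ \text{update}}\log_+\frac{\bar w_i}{\theta^2\eta/2}.
\]
The numbers $\bar w_i$ in this sum are the successive widths of the recorded points, so the sum is at most $G(\theta^2\eta/2)$. Finally, $\theta^2/2\ge\kappa^2\gamma^2/(128e^2)\ge\kappa^2\gamma^2/1000$.
\end{proof}

Theorem~\ref{th:upper} needs a model class, as any guarantee on regressing the transition does. The statement in~\cite{zou21} names no such class. The next theorem improves \eqref{eq:old} without one.

\begin{theorem}\label{th:cover}
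Let $P$ be any deterministic transition and let $\cX\subset\mathbb{R}^m$ be compact. Suppose that $0\le Q^*\le V_m$ and $|Q^*(s,a)-Q^*(s',a')|\le L_q\|\phi(s,a)-\phi(s',a')\|$. Given $\epsilon>0$, let $\cN$ be the covering number of $\cX$ at radius $\epsilon(1-\gamma)/(10L_q)$. There is a deterministic learner, using $O(|\cA|)$ table operations per step, with
\[
N(\epsilon)\le1+\frac{4\,\cN}{1-\gamma}\log\Big(1+\frac{5V_m}{2\epsilon}\Big).
\]
\end{theorem}

\begin{proof}
Use the cover to partition $\cX$ into $\cN$ cells, on each of which $Q^*$ varies by at most $\zeta=\epsilon(1-\gamma)/5$. Each cell holds an interval, initially $[0,V_m]$. At time $t$, play an action whose cell has the largest upper endpoint, and let $I_t=[l_t,u_t]$ be the interval of that cell at this moment. Just after choosing $a_{t+1}$, intersect the interval of the cell used at time $t$ with
\[
I_t'=[\,r_t+\gamma l_{t+1}-\zeta,\ r_t+\gamma u_{t+1}+\zeta\,].
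\]

\paragraph{Optimism} Each interval always contains all values of $Q^*$ on its cell. Indeed, if this holds when $a_{t+1}$ is chosen, the greedy rule gives $V^*(s_{t+1})\in I_{t+1}$. Then $I_t'$ contains every number within $\zeta$ of $Q^*(s_t,a_t)$, so the intersection preserves the property.

\paragraph{Accuracy} Let $W_t=|I_t|$, $W_t'=|I_t\cap I_t'|$ and $e_t=W_t-W_t'$. The intersection is nonempty, so
\[
u_t\le r_t+\gamma u_{t+1}+\zeta+e_t,\qquad W_t\le e_t+\gamma W_{t+1}+2\zeta .
\]
Put $Y_t=\sum_{i\ge0}\gamma^ie_{t+i}$ and $\epsilon_0=2\epsilon/5$. Iterating gives $\Delta_t\le u_t-J_t\le Y_t+\epsilon/5$ and $W_t\le Y_t+\epsilon_0$.

\paragraph{Learning complexity} Let $\lambda_t=\log\frac{W_t+\epsilon_0}{W_t'+\epsilon_0}$. If one cell is used at times $t$ and $t'\ge t+2$, then $W_{t'}\le W_t'$. Telescoping separately for each cell and each parity of $t$ gives
\[
\sum_t\lambda_t\le2\cN\log(1+V_m/\epsilon_0),\qquad\sum_te_t\le2\cN V_m .
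\]
In particular $Y_t\to0$. Put $Z_t=Y_t+2\epsilon_0\ge W_t+\epsilon_0$. Then
\[
Z_t\exp(-\lambda_t)=Z_t\Big(1-\frac{e_t}{W_t+\epsilon_0}\Big)\le Z_t-e_t=Z_{t+1}-(1-\gamma)Y_{t+1}.
\]
Taking logarithms gives $(1-\gamma)Y_{t+1}/Z_{t+1}\le\lambda_t+\log Z_{t+1}-\log Z_t$. Since $Z_t\to2\epsilon_0\le Z_0$, summation yields $(1-\gamma)\sum_{t\ge1}Y_t/Z_t\le\sum_t\lambda_t$. A mistake at time $t$ forces $Y_t>2\epsilon_0$, that is, $Y_t/Z_t>1/2$. Allowing one more mistake at $t=0$ gives the bound.
\end{proof}

Thus the factor $V_m^3\epsilon^{-3}(1-\gamma)^{-2}$ and all dependence on $\delta$ can be removed from \eqref{eq:old} even without smooth dynamics. With smooth dynamics, Theorem~\ref{th:upper} removes the covering number too.

\section{Lower Bounds and Rates}

We assess the two guarantees against all possible learners, and report no simulations. Fix $\cF$, $L$ and $\gamma$. A \emph{task} is a choice of the known data $(\cS,\cA,R,\phi,g,s_0)$ for which Assumption~\ref{as:main} holds for every $f\in\cF^d$. Learners may depend on the task and on $\epsilon$.

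\paragraph{Hard Environments}
Our tasks have states of the form used in~\cite{zou21}: an observation $y\in[-B,B]^d$, a stored action and a clock. There are finitely many rounds. Each has $D\ge\ell^{-1}\log_+(B/\eta)$ idle steps followed by $H$ active steps. On idle steps, and after the last round, the feature is a fixed point $x_0$ and the reward is $0$. The action $a$ played at the first active step $\tau_i$ of round $i$ is stored, and all other actions have no effect. On the active steps of that round, the feature is a prescribed point $\xi_i(a)$ and the reward is $L\psi_i(a,y_{t+1})$, where $\psi_i(a,\cdot)$ is $1$-Lipschitz.

Neither $\phi$ nor $g$ depends on $y$. So $V^*$ does not depend on $y$, and Assumption~\ref{as:main} holds for every $f$. Let $\delta_i$ be the amount by which the stored action falls short of maximizing $\psi_i(a,f(\xi_i(a)))$. By \eqref{eq:gap},
\begin{equation}\label{eq:round}
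\Delta_{\tau_i}\ge L\,\frac{1-\rho}{1-\gamma}\,\delta_i\ge\frac{\epsilon\,\delta_i}{2\eta}.
\end{equation}
A costly decision also spoils the steps before it, even for a randomized learner.

\begin{lemma}\label{le:delay}
Fix a deterministic MDP, a learner, an event $A$ and $\beta\in(0,1)$. With probability at least $\Pr(A)-\beta$, the following holds for all $\tau\ge D$ and $u>0$ with $A\subseteq\{\Delta_\tau\ge u\}$: at least $\min\{D,\ell^{-1}\log_+(\beta u/\epsilon)\}$ of the steps $\tau-D,\dots,\tau$ are mistakes. For a deterministic learner with $\Delta_\tau\ge u$, this count holds with $\beta=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, $\Delta_{\tau-i}\ge\gamma^i\Delta_\tau$, which settles the deterministic case. In general, let $T$ be the first $t$ with $\Pr(A\mid\cH_t)\le\beta$. Then $\Pr(A,T=t)\le\beta\Pr(T=t)$, so $\Pr(T=\infty)\ge\Pr(A)-\beta$. If $T=\infty$, then $\mathbb{E}[\Delta_{\tau-i}\mid\cH_{\tau-i}]\ge\beta\gamma^iu$ for $0\le i\le D$. This exceeds $\epsilon$ whenever $i<\ell^{-1}\log_+(\beta u/\epsilon)$.
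\end{proof}

In every application below, $D$ is large enough that the minimum equals its second term.

\subsection{Results}

\paragraph{Main Results} Say that a task \emph{forces} $M$ mistakes if every learner, randomized or not, has $N(\epsilon)\ge M$ with probability at least $1/2$ for some $f\in\cF^d$.

\begin{theorem}\label{th:lower}
Fix any $\cF$, $L$, $\gamma$, $\epsilon$ and $d\ge1$.
\begin{enumerate}
\item[(a)] For every $M<\ell^{-1}\big[G(8\eta)-\log_+(B/\eta)\big]$, there is a task with two actions on which every deterministic learner has $N(\epsilon)\ge M$ for some $f$.
\item[(b)] Let $x_0,\dots,x_n$ have positive successive widths $w_i$, and let $\kappa\in(0,1)$. Some task forces
\[
\frac{1-\kappa}{\ell}\sum_{i=1}^n\log_+\frac{\kappa^2w_i}{200\lceil n/d\rceil\,\eta}\quad\text{mistakes.}
\]
\item[(c)] Suppose that $h_1,\dots,h_n\in\cF$ and $x_0,\dots,x_n$ satisfy $h_i(x_i)=u>0$ and $h_i(x_j)=0$ for $j\ne i$. Some task forces $\lfloor n/4\rfloor\,\ell^{-1}\log_+(u/(8\eta))$ mistakes.
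\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (c) use one coordinate of $y$ and $f$, with the other coordinates of $f$ set to zero. In (a) and (b), we choose $h_i\in\cF$ that vanishes at $x_0,\dots,x_{i-1}$ and has $u_i:=h_i(x_i)\ge w_i/2$.

\textbf{(a)} We may assume $M>0$. Since $w_0\le B$, there is a sequence with all $w_i>8\eta$ and $\sum_{i=1}^n\log(w_i/(8\eta))>\ell M$. Use $n$ phases of $\lceil M\rceil$ rounds each. In phase $i$, action $0$ has feature $x_0$ and $\psi=0$, while action $1$ has feature $x_i$ and $\psi=y-u_i/2$.

Run the learner with $f=0$. Storing action $1$ in phase $i$ has shortfall $u_i/2$. By \eqref{eq:round} and Lemma~\ref{le:delay}, that round contains at least $\ell^{-1}\log(w_i/(8\eta))$ mistakes. If this happens in every phase, then $N(\epsilon)\ge M$. Otherwise action $1$ is never stored in some phase $i$. Up to the end of that phase, only $x_0,\dots,x_{i-1}$ are visited, so the run with $f=h_i$ is the same. With $f=h_i$, each round of phase $i$ has shortfall $u_i/2>2\eta$ and so contains a mistake.

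\textbf{(b)} Put $n'=\lceil n/d\rceil$ and $T=\lceil4/\kappa\rceil\le5/\kappa$. Assign each $i\in\{1,\dots,n\}$ to a coordinate $c(i)$, with at most $n'$ indices per coordinate. Draw $\alpha_1,\dots,\alpha_n$ independently and uniformly from $\{1/T,2/T,\dots,1\}$, and let
\[
f^c=\frac1{n'}\sum_{i:\,c(i)=c}\alpha_ih_i .
\]
This lies in $\cF$ by convexity, because $0\in\cF$. Round $i$ has feature $x_i$ for all actions, and $\psi_i(a,y)=-|y^{c(i)}-a|$. The action set consists of all possible values of the numbers $f^{c(i)}(x_i)$.

The observations before the decision at $\tau_i$ depend only on $\alpha_1,\dots,\alpha_{i-1}$. Given these and the learner's randomness, $f^{c(i)}(x_i)$ is uniform on $T$ points with spacing $u_i/(n'T)$. Hence $\delta_i\ge u_i/(2n'T)$ except with probability $1/T$. Apply \eqref{eq:round} and Lemma~\ref{le:delay} with $\beta=1/T$ for each fixed $f$, and average over $f$. Except with probability $2/T\le\kappa/2$, round $i$ contains at least
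\[
N_i=\ell^{-1}\log_+\frac{w_i}{8n'T^2\eta}
\]
mistakes. By Markov's inequality, with probability at least $1/2$ the exceptional rounds account for at most a fraction $\kappa$ of $\sum_iN_i$. The same probability bound then holds for some fixed $f$.

\textbf{(c)} Use $\lfloor n/4\rfloor$ rounds and $n$ actions. Action $i$ has feature $x_i$ and $\psi=y$. With $f=0$, some action $I$ has probability at most $1/4$ of ever being stored. The run with $f=h_I$ is the same until $I$ is stored. So with $f=h_I$, the event $A$ that $I$ is never stored has probability at least $3/4$. On $A$, every round has shortfall $u$. Apply \eqref{eq:round} and Lemma~\ref{le:delay} with $\beta=1/4$.
\end{proof}

For every class $\cF$, part (a) matches Theorem~\ref{th:upper} up to the factor $1+\kappa$, a rescaling of $\epsilon$, and the term $\log_+(B/\eta)$. For $\gamma\ge1/2$ the rescaling depends only on $\kappa$. The subtracted term is the contribution of one point. It is of lower order whenever $\cF$ spans an infinite-dimensional space, since there are then arbitrarily long sequences with positive widths. Part (b) with $d\ge n$ extends this conclusion to randomized learners when the state dimension is unrestricted.

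Theorem~\ref{th:cover} is also optimal in its own parameters.

\begin{proposition}\label{pr:cover}
Let $\gamma\ge1/2$, $\epsilon\le1/8$ and $V_m=2$. For every sufficiently large $\cN$, there is a family of MDPs satisfying the hypotheses of Theorem~\ref{th:cover} such that every learner, on some member, makes $\Omega(\cN(1-\gamma)^{-1}\log(1/\epsilon))$ mistakes with probability at least $1/2$.
\end{proposition}

\begin{proof}
Let $D=\lceil\ell^{-1}\log(1/\epsilon)\rceil$ and $n=\cN-D\ge\max\{D,4\}$. The agent cycles through positions $0,\dots,D$, starting at $0$. At position $D$, one unknown action out of $n$ leads to a copy of position $0$ with reward $1$. All other rewards are $0$, so $Q^*\le1/(1-\gamma^{D+1})\le2$. Use one feature for each action at position $D$ and one for each other position, placed $2/L_q$ apart on a line. The hypotheses then hold with covering number $\cN$. Compare with the MDP that has no rewarding action, as in Theorem~\ref{th:lower}(c). For some member of the family, the first $\lfloor n/4\rfloor$ decisions at position $D$ are all wrong with probability at least $3/4$. Each wrong decision has $\Delta_\tau\ge1$. Lemma~\ref{le:delay} with $\beta=1/4$ gives $\lfloor n/4\rfloor\ell^{-1}\log(1/(4\epsilon))$ mistakes.
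\end{proof}

\paragraph{Data Efficiency}
For the standard classes, the bounds match for randomized learners in every state dimension, including $d=1$. Let $N^*(\epsilon)$ be the least $M$ such that, on every task of dimension $d$, some learner has $N(\epsilon)\le M$ with probability at least $2/3$ for every $f$. Put
\[
\Lambda=\log\frac B\eta=\log\frac{LB}{\epsilon(1-\gamma)},\qquad
\Psi(\Lambda)=\frac{2^m}{(m+1)!}\cdot\frac{\Lambda^{m+1}}{(\log\Lambda)^m}.
\]

\begin{theorem}\label{th:rates}
Fix the domain and the kernel. As $\Lambda\to\infty$, the following hold uniformly in $d\ge1$ and $\gamma\in[1/2,1)$.
\begin{enumerate}
\item[(a)] Let $\cX\subset\mathbb{R}^m$ be compact with nonempty interior, and let $\cF$ be the RKHS ball of an SE kernel with any length-scales. Then
\[
N^*(\epsilon)=(1+o(1))\,\frac{\Psi(\Lambda)}{\log(1/\gamma)} .
\]
\item[(b)] Let $\cX=[0,1]^m$, and let $\cF$ be the RKHS ball of a Mat\'ern kernel of smoothness $\nu>0$. Then
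\[
N^*(\epsilon)=\Theta\left(\frac1{1-\gamma}\Big(\frac{LB}{\epsilon(1-\gamma)}\Big)^{m/\nu}\right).
\]
The same holds with $\nu=1$ for the class of $B$-Lipschitz functions $\cX\to[-B,B]$.
\end{enumerate}
With any fixed $\kappa$, SUBP attains the rate in (b), and the rate in (a) within a factor $1+\kappa+o(1)$.
\end{theorem}

\begin{proof}
Constants $C$ depend only on the domain and the kernel. Suppose that $k=\sum_{j\ge0}k_j$, where $k_j$ is a positive semidefinite kernel of rank at most $n_j$ with $k_j(x,x)\le v_j$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices. With Jensen's inequality, this gives, for $|X|=n$,
\begin{equation}\label{eq:split}
n+\tfrac12\log\det(e^{2\Lambda}K_X)\le\tfrac12\log\det(I+e^{2\Lambda+2}K_X)\le\tfrac12\sum_jn_j\log\Big(1+\frac{e^{2\Lambda+2}\,n\,v_j}{n_j}\Big).
\end{equation}

\paragraph{SE upper bound} After rescaling and translating the coordinates, $k(x,x')=e^{-\|x-x'\|^2/2}$ and $[0,c]^m\subseteq\cX\subseteq\{\|x\|\le\varrho\}$ for some $c,\varrho>0$. Take
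\[
k_j(x,x')=e^{-(\|x\|^2+\|x'\|^2)/2}\frac{\langle x,x'\rangle^j}{j!},\qquad n_j=\binom{j+m-1}{m-1},\qquad v_j=\frac{\varrho^{2j}}{j!}.
\]
Comparison with an integral shows that, as $T\to\infty$,
\begin{equation}\label{eq:simplex}
\sum_{j\le T}n_j\Big(1-\frac jT\Big)=(1+o(1))\frac{T^m}{(m+1)!}.
\end{equation}
Let $F(\lambda)=\frac12\sum_jn_j\log(1+e^{2\lambda}v_j)$. Fix $\omega\in(0,1)$ and put $T=2\lambda/((1-\omega)\log\lambda)$. The terms with $j<\lambda/\log^2\lambda$ contribute $O(\lambda^{m+1}/\log^{2m}\lambda)=o(\Psi(\lambda))$. For the other terms and large $\lambda$,
\[
\log(1/v_j)\ge j\log\frac{j}{e\varrho^2}\ge(1-\omega)j\log\lambda=\frac{2\lambda j}{T}.
\]
Since $\log(1+e^u)\le\max\{u,0\}+e^{-|u|}$ and $2\lambda/T\ge1$, these terms contribute at most
\[
\lambda\sum_{j\le T}n_j\Big(1-\frac jT\Big)+\sum_jn_je^{-|T-j|}=(1+o(1))(1-\omega)^{-m}\Psi(\lambda).
\]
As $\omega$ is arbitrary, $F(\lambda)\le(1+o(1))\Psi(\lambda)$.

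The right-hand side of \eqref{eq:split} is at most $F(\Lambda+1+\frac12\log n)$. So any $X$ that contributes a positive value to \eqref{eq:logdet} has $n\le C(\Lambda+\log n)^{m+1}$, and thus $\log n=O(\log\Lambda)$. It follows that $G(\eta)\le(1+o(1))\Psi(\Lambda)$. Now apply Theorem~\ref{th:upper} with $\kappa$ fixed or with $\kappa=1/\Lambda$. In both cases the rescaling of $\eta$ changes $\Lambda$ by $O(\log\Lambda)$, which changes $\Psi$ by a factor $1+o(1)$.

\paragraph{SE lower bound} Let $T=\lfloor2\Lambda/\log\Lambda\rfloor$. List the points $x_\alpha=c\alpha/T$, for multi-indices with $|\alpha|\le T$, in order of nondecreasing $j=|\alpha|$. The function
\[
h_\alpha(x)=e^{-\|x\|^2/2}\prod_{i=1}^m\prod_{l=0}^{\alpha_i-1}\Big(x^i-\frac{cl}{T}\Big)
\]
vanishes at every earlier point $x_{\alpha'}$, because $\alpha'_i<\alpha_i$ for some $i$. Also $h_\alpha(x_\alpha)\ge e^{-\varrho^2/2}(c/T)^j\alpha!$.

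The functions $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ form a feature expansion of $k$, so each has RKHS norm at most $1$. Expanding the product shows that $h_\alpha$ has norm at most $(1+c)^j\sqrt{\alpha!}$. Moreover, $\alpha!\ge j!/m^j\ge(T/m)^je^{-T}$. Hence the successive width at $x_\alpha$ satisfies $w_\alpha\ge BT^{-j/2}e^{-CT}$. For large $\Lambda$ we have $\frac12T\log T\le\Lambda$, and so
\[
\log(w_\alpha/\eta)\ge\Lambda(1-j/T)-CT .
\]
By \eqref{eq:simplex}, these logarithms sum to at least $(1-o(1))\Psi(\Lambda)$. Apply Theorem~\ref{th:lower}(b) with $\kappa=1/\Lambda$. There are $n=O(T^m)$ points. Omitting the first point and inserting the factor $\kappa^2/(200\lceil n/d\rceil)$ costs at most $\Lambda+O(T^m\log\Lambda)=o(\Psi(\Lambda))$. This proves (a).

\paragraph{Mat\'ern and Lipschitz classes} We use two standard facts~\cite{wu93,wendland05,arcangeli07}. The Mat\'ern RKHS is norm-equivalent to the Sobolev space of order $\nu+m/2$. On the grid $\Gamma_j\subset[0,1]^m$ of spacing $2^{-j}$, one has $\sup_x\sigma_{\Gamma_j}(x)\le C2^{-j\nu}$.

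Let $\Pi_j$ project orthogonally onto the span of $\{k(x,\cdot):x\in\Gamma_j\}$, with $\Pi_{-1}=0$. The grids are nested, so the kernels $k_j(x,x')=\langle(\Pi_j-\Pi_{j-1})k(x,\cdot),k(x',\cdot)\rangle$ decompose $k$ with $n_j=2^{m(j+1)}$ and $v_j=C2^{-2j\nu}$. Split the sum in \eqref{eq:split} where $2^{j(2\nu+m)}=ne^{2\Lambda}$. Its terms decay geometrically away from this index, up to a linear factor. Therefore
\[
G(\eta)\le\sup_{n\ge0}\big\{C(ne^{2\Lambda})^{m/(2\nu+m)}-n\big\}=O\big((B/\eta)^{m/\nu}\big).
\]
For the Lipschitz class, points whose successive widths exceed $u$ are more than $u/B$ apart. For $u\le B$ there are at most $C(B/u)^m$ of them, so $G(\eta)\le\int_\eta^BC(B/u)^m\,du/u=O((B/\eta)^m)$. Theorem~\ref{th:upper} gives both upper bounds.

For the lower bounds, fix a smooth $\varphi$ supported in the open unit ball with $\varphi(0)=1$. Let $x_0,\dots,x_n$ be a grid of spacing $r\le1$ in $[0,1]^m$. By scaling, the Sobolev norm of $\varphi(\cdot/r)$ is $O(r^{-\nu})$, and its Lipschitz constant is $O(r^{-1})$. So $h_i=c'Br^\nu\varphi((\cdot-x_i)/r)$ lies in $\cF$ for a small constant $c'>0$. Choose $r$ with $c'Br^\nu=8e\eta$. Then $n=\Theta((B/\eta)^{m/\nu})$, and Theorem~\ref{th:lower}(c) forces $\lfloor n/4\rfloor/\ell$ mistakes.
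\end{proof}

\section{Conclusion and Future Work}

In deterministic systems, the sample complexity of exploration is governed by the effective horizon times $G$, which for a GP is a maximal log-determinant. A planner with an uncertainty bonus and selective updates attains this bound at every accuracy. For the SE model of~\cite{zou21}, the optimal bound is polylogarithmic in $1/\epsilon$, and we have found its leading constant.

These guarantees concern the algorithms given here, and we make no claim that VB-MCTS itself attains them. SUBP assumes exact planning and knowledge of $\cF$ and $L$. The lower bounds take the worst case over rewards and feature maps, so a particular task may be easier. Equally sharp results for noisy transitions, or for hyper-parameters learned from data, are left for future work.

\end{document}
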